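\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Bias}{\operatorname{Bias}}
\newcommand{\tk}{\tilde\kappa}
\newcommand{\Gobs}{G^{\mathrm{obs}}}

\title{A Short Proof of the Bias Formula for the Epidemic Branching Factor in Noisy Contact Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The branching factor of a contact network enters many epidemic thresholds, and in practice it is computed from a network recorded with errors. Li, Sussman and Kolaczyk determined the resulting bias for arbitrary true networks, and showed that it is negligible for homogeneous degrees but not for inhomogeneous ones. We give a short proof of their theorem from an exact identity involving the deletion of a single edge. The proof uses neither tail bounds nor truncation, holds at every network size, and yields a smaller remainder, of optimal order. We also give compact proofs of their variance bounds and, under explicit conditions that admit sparse networks, of the asymptotic normality of their method-of-moments estimator.

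\medskip\noindent Keywords: Branching factor; Noisy network; Ratio bias; Method-of-moments.
\end{abstract}

\section{Introduction}

Whether an infection takes hold in a population depends on how unevenly contacts are spread among its members. Network models measure this by the branching factor $\kappa$, the ratio of the second moment of the degrees to the first. In the network-based susceptible-exposed-infectious-removed model, for instance, the basic reproduction number is $R_0=\theta(\kappa-1)/(\theta+\gamma)$, for infection rate $\theta$ and recovery rate $\gamma$ \citep{trapman}. Percolation and immunization thresholds are also functions of $\kappa$ \citep{pastor}. Recorded networks, however, miss some contacts and contain spurious ones, so the analyst sees only a noisy value $\tk$.

A standard model for such errors, due to \citet{balachandran}, fixes the true network and flips the status of each vertex pair at random. Within it, \citet{chang} estimated error rates and subgraph densities from three replicates, and \citet{macdonald} extended that approach to dynamic networks. The branching factor was studied by \citet{lsk}, hereafter LSK. Their main result is a formula for the bias of $\tk$. It is stated for arbitrary networks in Theorems 1 and 2 of their supplement, and for four classes of networks in Theorems 1 and 2 of their main text. They complement it with bounds on the variance and with a corrected estimator.

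The difficulty is that $\tk=X/Y$ has a random denominator, the sum $Y$ of the observed degrees. The proof of LSK, which is the only one we know, splits the expectation according to whether $Y$ is near its mean, applies a Chernoff bound, and tunes the splitting threshold. It requires $\E Y$ to grow at least linearly in the number of vertices, and shows that $\E\tk$ equals $\E X/\E Y$ up to a relative error of order $(\E Y)^{-1/(2+\eta)}$, for any $\eta>0$. The four classes are then worked out separately.

Our contribution is to replace this analysis by an identity. The difference $\E X/\E Y-\E\tk$ is an expected weighted sum of the changes in $\tk$ caused by deleting one edge, and each change has a one-line formula. This gives relative error $\mathcal O(1/\E Y)$ with no growth condition. The four classes then differ only in the limiting ratio of the average degree to $\kappa$. Two of the ingredients are classical. Writing the bias of a ratio as a covariance is due to \citet{hartley}, and evaluating a covariance one Bernoulli coordinate at a time is the step behind the Margulis--Russo formula \citep{russo}. We add the observation that, for the branching factor, an elementary edge-deletion bound finishes the argument.

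We also reprove the two complementary results, which the proof of the bias formula does not use. Both follow from the decomposition of \citet{hoeffding} for the two-star count, a standard tool for degree statistics \citep[see][]{ouadah}. A third-moment bound on the variance of that count appears in \citet{draief} for the expected-degree model. For the variance we keep the truncation idea of LSK, and for the estimator we solve the moment equations in closed form, as \citet{blischke} did for binomial mixtures. Each of these two results needs a qualification of the wording in LSK, given in Remarks \ref{rem:hom} and \ref{rem:clt}.

Section \ref{sec2} sets out the model. Section \ref{sec3} states the results on bias and variance, Section \ref{sec4} treats the estimator, and Section \ref{sec5} concludes. The proofs are in Appendices \ref{appA}--\ref{appC}, with the main theorem proved entirely in Appendix \ref{appA}.

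\section{Background}\label{sec2}

We first fix notation and recall the assumptions of LSK, keeping their numbering.

\subsection{Noise model}

The true network is a fixed simple graph $G=(V,E)$ with $n$ vertices, degrees $d_i$ and average degree $\bar d$. There are $N=\binom n2$ vertex pairs, of which $E^c$ denotes the non-edges, and the edge density is $\delta=|E|/N$. We observe a random simple graph $\Gobs$ on $V$, with degrees $\tilde d_i$. For a vertex pair $e$, let $\tilde A_e$ indicate that $e$ is an edge of $\Gobs$, and put $p_e=\E\tilde A_e$ and $v_e=p_e(1-p_e)$.

\begin{assumption}[Constant marginal error probabilities]\label{a1}
$p_e=\alpha$ for $e\in E^c$, and $p_e=1-\beta$ for $e\in E$.
\end{assumption}

\begin{assumption}[Independent noise]\label{a2}
The indicators $\tilde A_e$ are independent.
\end{assumption}

\begin{assumption}[Large graphs]\label{a3}
$n\to\infty$, with $G$ and the $p_e$ allowed to depend on $n$.
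\end{assumption}

\begin{assumption}[Edge unbiasedness]\label{a4}
$\alpha|E^c|=\beta|E|$.
\end{assumption}

We write $\mu_i=\E\tilde d_i$ and, under Assumption \ref{a1}, $k=1-\alpha-\beta$.

\subsection{The branching factor}

Two distinct pairs are adjacent, written $e\sim f$, if they share a vertex. In $\sum_{e\sim f}$, each unordered choice of $e$ and $f$ is counted once. A graph $H$ has $M(H)$ edges and $W(H)$ two-stars, that is, pairs of adjacent edges. Its degrees sum to $2M(H)$ and its squared degrees sum to $2M(H)+2W(H)$.

\begin{definition}
The branching factor of $H$ is the sum of its squared degrees divided by the sum of its degrees,
\[
\kappa(H)=1+W(H)/M(H),
\]
with $\kappa(H)=0$ if $H$ has no edges.
\end{definition}

Put $\kappa=\kappa(G)$, $\tk=\kappa(\Gobs)$ and $\Bias[\tk]=\E\tk-\kappa$, and note that $\kappa\ge\bar d$. Unless a graph is specified, $M$ and $W$ refer to $\Gobs$. We also set
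\[
X=\sum_i\tilde d_i^{\,2},\qquad Y=\sum_i\tilde d_i=2M,\qquad m=\E M,\qquad v=\Var M,\qquad r=\frac{\E X}{\E Y}.
\]
Throughout we assume $m>0$. Clearly $v=\sum_ev_e\le m$ and $1\le r\le n$.

Following LSK, a sequence of networks is \emph{sparse} if $\bar d=\Theta(\log n)$, and \emph{dense} if $\bar d=\Theta(n^c)$ for some $0<c<1$. It is \emph{homogeneous} if its degrees follow a Poisson law, and \emph{inhomogeneous} if they follow a truncated Pareto law, with density proportional to $x^{-\zeta-1}$ on an interval $[x_0,n-1]$ and fixed shape $\zeta>0$. In their proofs LSK take this to mean that $n^{-1}\sum_id_i^j$ is the $j$th moment of the law. We need only asymptotic equality for $j=1,2$ and, for the variance, equality of orders for $j=3$.

\section{Bias and variance of the observed branching factor}\label{sec3}

For each quantity we begin with arbitrary true networks and then specialize to the four classes.

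\subsection{Bias of the observed branching factor}

\begin{theorem}[Arbitrary networks]\label{th1}
Under Assumption \ref{a2},
\begin{equation}\label{eq:main}
|\E\tk-r|\le\frac{\min\{v,\,3\,\E\tk\}}{m}.
\end{equation}
In particular,
\begin{equation}\label{eq:rel}
\Big|\Bias[\tk]-\Big(\frac{\E X}{\E Y}-\kappa\Big)\Big|\le\frac{12}{\E Y}\cdot\frac{\E X}{\E Y}.
\end{equation}
\end{theorem}

\begin{theorem}[Arbitrary networks, edge-unbiased noise]\label{th2}
Under Assumptions \ref{a1}, \ref{a2} and \ref{a4}, the leading term in \eqref{eq:rel} is
\begin{equation}\label{eq:lead}
\frac{\E X}{\E Y}-\kappa=(2-\alpha-\beta)\big[\alpha(n-1)+\beta-(\alpha+\beta)\kappa\big].
\end{equation}
Moreover, for some $\omega\in[0,2]$,
\begin{equation}\label{eq:bias}
\Bias[\tk]=-(2-\alpha-\beta)\big[(\alpha+\beta)(\kappa-\bar d)-\omega\beta\big].
\end{equation}
\end{theorem}

Equations \eqref{eq:rel} and \eqref{eq:lead} are the general bias theorems of LSK, with $1/\E Y$ in place of $(\E Y)^{-1/(2+\eta)}$ and without the hypothesis $\E Y=\Omega(n)$. Their results for the four classes are the following corollaries, in which $\beta$ may vary with $n$ in any way.

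\begin{corollary}[Homogeneous, sparse or dense]\label{co1}
Under Assumptions \ref{a1}--\ref{a4}, $\Bias[\tk]=o(\kappa)$.
\end{corollary}

\begin{corollary}[Inhomogeneous, sparse or dense]\label{co2}
Under Assumptions \ref{a1}--\ref{a4},

(i) $\Bias[\tk]=-\{1+o(1)\}\,\beta(2-\alpha-\beta)\,\kappa$ if $0<\zeta\le2$;

(ii) $\Bias[\tk]=-\{1+o(1)\}\,\beta(2-\alpha-\beta)\,\kappa/(\zeta-1)^2$ if $\zeta>2$.
\end{corollary}

Formula \eqref{eq:bias} explains the contrast. Noise pulls each expected degree towards $\bar d$, so it removes a fraction of $\kappa-\bar d$, the part of the branching factor that comes from the spread of the degrees.

\begin{remark}
Explicit remainders can be read off as well. If $\kappa=\bar d+1$, as LSK take in the homogeneous case, then \eqref{eq:rel} and \eqref{eq:lead} give
\begin{equation}\label{eq:hombias}
\Bias[\tk]=-\alpha(2-\alpha-\beta)+\mathcal O(1/n)=\mathcal O(\bar d/n),
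\end{equation}
which improves their bound $\mathcal O(\bar d\,(n\bar d)^{-1/(2+\eta)})$. In all four classes, \eqref{eq:bias} gives $\Bias[\tk]=-\beta(2-\alpha-\beta)(\kappa-\bar d)+\mathcal O(1+\kappa\bar d/n)$.
\end{remark}

\begin{remark}
The order of the remainder in \eqref{eq:rel} is optimal. Let $G$ be a star, $\alpha=0$, and $\beta\in(0,1)$ fixed. Then $\tk\le(M+1)/2$ and $r=(m+1+\beta)/2$. Thus $r-\E\tk\ge\beta/2$, while $r/\E Y\to1/4$.
\end{remark}

\subsection{Variance of the observed branching factor}

Let $\tau_e=\sum_{f:f\sim e}p_f$ be the expected number of observed edges adjacent to $e$.

\begin{theorem}[Arbitrary networks]\label{th3}
Under Assumptions \ref{a2} and \ref{a3}, if $m=\Omega(n)$, then for any fixed $\eta,K>0$,
\begin{equation}\label{eq:var}
\Var[\tk]=\{1+\mathcal O(m^{-1/(2+\eta)})\}\,\Lambda+\mathcal O(vm^{-K}),
\end{equation}
where
\begin{equation}\label{eq:Lambda}
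\Lambda=\frac{\E(X-rY)^2}{(\E Y)^2}=\frac1{m^2}\Big\{\sum_ev_e(\tau_e-r+1)^2+\sum_{e\sim f}v_ev_f\Big\}.
\end{equation}
If Assumptions \ref{a1} and \ref{a4} also hold, then
\begin{equation}\label{eq:third}
\Var[\tk]=\mathcal O\Big((\alpha+\beta)\frac{\sum_id_i^3}{(\sum_id_i)^2}\Big).
\end{equation}
\end{theorem}

\begin{corollary}[The four classes]\label{co3}
Let Assumptions \ref{a1}--\ref{a4} hold for sparse or dense networks. In the homogeneous case, $\Var[\tk]=\mathcal O(\beta\bar d/n)$. In the inhomogeneous case, $\Var[\tk]=\mathcal O(|\Bias[\tk]|/\bar d)$, and more precisely
\[
\Var[\tk]=\begin{cases}
\mathcal O(\beta n/\bar d),&0<\zeta<1,\\
\mathcal O(\beta n/(\bar d\log n)),&\zeta=1,\\
\mathcal O(\beta(n/\bar d)^{2-\zeta}),&1<\zeta<3,\\
\mathcal O(\beta(\bar d/n)\log n),&\zeta\ge3.
\end{cases}
\]
\end{corollary}

The single bound \eqref{eq:third} thus matches or improves each of the rates that LSK obtain in fourteen separate cases. Formula \eqref{eq:var} contains part (ii) of their supplementary Theorems 3 and 4. It gives the upper bound of part (i) when $\Lambda$ is at least a fixed negative power of $m$. We do not pursue smaller $\Lambda$, since \eqref{eq:third} has no such restriction.

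\begin{remark}\label{rem:hom}
Theorem 3 of LSK says that the bias dominates the variance. For inhomogeneous networks this is Corollary \ref{co3}. For homogeneous networks their proof compares the variance with their \emph{upper bound} on the bias, and Corollary \ref{co3} gives that comparison too. The literal statement $\Var[\tk]=o(|\Bias[\tk]|)$ fails there. If $\kappa=\bar d+1$ and $\beta\in(0,1)$ is fixed, both quantities have order $\bar d/n$; see Appendix \ref{appB}.
\end{remark}

\section{Estimator for the true branching factor}\label{sec4}

To correct the bias, LSK use three independent replicates $\tilde A,\tilde A',\tilde A''$ of the observed network and the statistics
\[
\hat u_1=\frac1N\sum_e\tilde A_e,\qquad
\hat u_2=\frac1{2N}\sum_e|\tilde A_e-\tilde A'_e|,\qquad
\hat u_3=\frac1{3N}\sum_e\mathbf 1\{\tilde A_e+\tilde A'_e+\tilde A''_e=1\}.
\]
Let $(\hat\alpha,\hat\beta,\hat\delta)$ be the real solution, with $\hat k=1-\hat\alpha-\hat\beta>0$, of the equations of \citet{chang},
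\begin{equation}\label{eq:mom}
\hat u_j=(1-\hat\delta)\hat\alpha(1-\hat\alpha)^{j-1}+\hat\delta(1-\hat\beta)\hat\beta^{j-1},\qquad j=1,2,3.
\end{equation}
LSK compute this solution by iteration, whereas we work with the exact solution. In our notation their estimator is
\begin{equation}\label{eq:est}
\hat\kappa=1+\frac{\sum_{e\sim f}(\tilde A_e-\hat\alpha)(\tilde A_f-\hat\alpha)}{\hat k\sum_e(\tilde A_e-\hat\alpha)}.
\end{equation}

\begin{theorem}[Asymptotic normality]\label{th4}
Under Assumptions \ref{a1}--\ref{a3}, suppose that $\kappa\to\infty$, that $\alpha=\mathcal O(\delta)$, and that $\delta\le1-c_0$ and $c_0\le\alpha+\beta\le1-c_0$ for a constant $c_0>0$. Then $\hat\kappa$ is well defined with probability tending to one, and there are positive constants $\sigma_n=o(\kappa)$ such that $(\hat\kappa-\kappa)/\sigma_n$ converges in distribution to $\mathcal N(0,1)$.
\end{theorem}

\begin{remark}\label{rem:clt}
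Theorem 4 of LSK lists only Assumptions \ref{a1} and \ref{a2}. Some further condition is needed, since the data carry no information about $G$ when $\alpha+\beta=1$. Their proof refers to \citet{chang}, whose theory for unknown error rates assumes that $\delta(1-\delta)k^4$ is bounded away from zero. With $k>0$, this implies all our hypotheses except the lower bound on $\alpha+\beta$. If $\alpha+\beta\to0$ in that setting, the limit of $\hat\kappa-\kappa$ is degenerate at zero, as we also show in Appendix \ref{appC}. Theorem \ref{th4} further allows $\delta\to0$. It therefore covers all four classes under Assumption \ref{a4} with fixed $\beta\in(0,1)$.
\end{remark}

\section{Discussion}\label{sec5}

The bias formula rests on two facts about the branching factor. It becomes a quadratic polynomial in the edge indicators when multiplied by the number of edges, and it changes little when one edge is deleted. Concentration of the number of edges plays no role. As a result, \eqref{eq:bias} locates the bias within an interval of length at most $2$ for networks of any size.

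The identity \eqref{eq:id} below holds in the same form for any graph statistic normalized by the number of edges, so other such ratios need only their own deletion bound. The identity does use independence, and dependent noise would call for a different argument.

\appendix

\section{Proofs for the bias of the observed branching factor}\label{appA}

For an edge $e$ of a graph $H$, let $D_e(H)=\kappa(H)-\kappa(H-e)$.

\begin{lemma}\label{l1}
For every graph $H$, each edge satisfies $|D_e(H)|\le1$, and $\sum_{e\in H}|D_e(H)|\le3\kappa(H)$.
\end{lemma}

\begin{proof}
Write $M=M(H)$ and $W=W(H)$. There is nothing to prove if $M=0$, and $D_e=\kappa(H)=1$ if $M=1$. Otherwise, let $t_e$ be the number of edges of $H$ adjacent to $e$. Then
\[
D_e=\frac WM-\frac{W-t_e}{M-1}=\frac{t_e-W/M}{M-1}.
\]
Both $t_e$ and $W/M$ lie in $[0,M-1]$, so $|D_e|\le1$. Since $\sum_et_e=2W$,
\[
\sum_{e\in H}|D_e|\le\frac{3W}{M-1}=3\Big(\frac WM+\frac{W/M}{M-1}\Big)\le3\kappa(H).\qedhere
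\]
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

We have $X=\tk Y$, even when $Y=0$, so $r=\E[\tk M]/m$. Given all indicators other than $\tilde A_e$, the mean of $\tk(\tilde A_e-p_e)$ is $p_e(1-p_e)D_e(\Gobs\cup\{e\})$. Hence
\begin{equation}\label{eq:id}
r-\E\tk=\frac{\Cov(\tk,M)}m=\frac1m\sum_e\E[\tk(\tilde A_e-p_e)]=\frac1m\,\E\sum_{e\in\Gobs}(1-p_e)D_e(\Gobs).
\end{equation}
By the two bounds of Lemma \ref{l1}, the last expectation has absolute value at most $\sum_ep_e(1-p_e)=v$, and also at most $3\,\E\tk$. This is \eqref{eq:main}. The first bound gives $\E\tk\le r+1\le2r$, and the second then gives \eqref{eq:rel}.\qed

\subsection{Proof of Theorem \ref{th2}}

Assumption \ref{a4} says that $m=|E|$ and $\alpha(n-1)=(\alpha+\beta)\bar d$. Therefore
\[
\mu_i=\alpha(n-1)+kd_i=\bar d+k(d_i-\bar d),\qquad
v=\alpha(1-\alpha)|E^c|+\beta(1-\beta)|E|=\beta(2-\alpha-\beta)m.
\]
Now $\E X=\sum_i\mu_i^2+2v$, $\E Y=2m=n\bar d$ and $\sum_i(d_i-\bar d)^2=n\bar d(\kappa-\bar d)$. It follows that $r=\bar d+k^2(\kappa-\bar d)+v/m$, that is,
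\begin{equation}\label{eq:r}
r-\kappa=-(\alpha+\beta)(2-\alpha-\beta)(\kappa-\bar d)+v/m.
\end{equation}
This is \eqref{eq:lead}. Combining it with $|\E\tk-r|\le v/m$ gives \eqref{eq:bias}.\qed

\subsection{Proof of Corollaries \ref{co1} and \ref{co2}}

In all four classes $\delta\to0$ and $\kappa\ge\bar d\to\infty$. As $\alpha+\beta=\beta/(1-\delta)$, equation \eqref{eq:bias} becomes
\[
\Bias[\tk]=-\beta(2-\alpha-\beta)\,\kappa\,\{1-\bar d/\kappa+o(1)\}.
\]
For Poisson degrees, $\kappa=\{1+o(1)\}(\bar d+1)$, so $\bar d/\kappa\to1$.

For Pareto degrees, put $R=(n-1)/x_0$ and $I_j=\int_1^Rx^{j-\zeta-1}dx$. The $j$th moment of the law is $x_0^jI_j/I_0$, so $\bar d/\kappa=\{1+o(1)\}I_1^2/(I_0I_2)$. Since $x_0$ is at most the mean, $R=\Omega(n/\bar d)\to\infty$. Thus
\begin{equation}\label{eq:I}
I_j\to\frac1{\zeta-j}\quad(j<\zeta),\qquad I_j=\log R\quad(j=\zeta),\qquad I_j=\Theta(R^{j-\zeta})\quad(j>\zeta).
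\end{equation}
Consequently $\bar d/\kappa\to0$ if $\zeta\le2$, and $\bar d/\kappa\to\zeta(\zeta-2)/(\zeta-1)^2=1-(\zeta-1)^{-2}$ if $\zeta>2$.\qed

\section{Proofs for the variance of the observed branching factor}\label{appB}

Put $\varepsilon_e=\tilde A_e-p_e$. Expanding $W=\sum_{e\sim f}\tilde A_e\tilde A_f$ gives the Hoeffding decomposition
\begin{equation}\label{eq:hoeff}
W-\E W=\sum_e\tau_e\varepsilon_e+\sum_{e\sim f}\varepsilon_e\varepsilon_f,
\end{equation}
whose terms are centered and pairwise uncorrelated.

\subsection{Proof of Theorem \ref{th3}}

The variable
\[
Z=\frac{X-rY}{\E Y}=\frac{W-(r-1)M}{m}=(\tk-r)\frac Mm
\]
has mean zero, so \eqref{eq:hoeff} gives \eqref{eq:Lambda}.

Fix an integer $l\ge1$ and expand $\E(\sum_e\varepsilon_e)^{2l}$. A term vanishes if some index occurs exactly once, and $|\E\varepsilon_e^j|\le v_e$ for $j\ge2$. Hence $\E(M-m)^{2l}=\mathcal O(v+\dots+v^l)=\mathcal O(vm^{l-1})$. Let $\xi=m^{-1/(2+\eta)}$ and $B=\{|M-m|>\xi m\}$. For $l$ large enough, Markov's inequality gives
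\[
\mathbb P(B)=\mathcal O\big(v(\xi^2m)^{-l}\big)=\mathcal O(vm^{-K-4}).
\]
Outside $B$ we have $(\tk-r)^2=\{1+\mathcal O(\xi)\}Z^2$. Both squares are always $\mathcal O(m^4)$, because $|\tk-r|\le n$, $M\le n^2$ and $n=\mathcal O(m)$. Therefore
\[
\Var[\tk]+(\E\tk-r)^2=\E(\tk-r)^2=\{1+\mathcal O(\xi)\}\Lambda+\mathcal O(vm^{-K}).
\]
By \eqref{eq:id} and the Cauchy--Schwarz inequality, $(\E\tk-r)^2\le\Var[\tk]/m$. This proves \eqref{eq:var}.

Now add Assumptions \ref{a1} and \ref{a4}, and let $\nu_i=\sum_{e\ni i}v_e\le\mu_i$. We have $0\le\tau_{\{i,j\}}\le\mu_i+\mu_j$, and $0\le r-1\le\kappa$ by \eqref{eq:r}. So \eqref{eq:Lambda} gives
\[
m^2\Lambda\le\sum_i\nu_i(2\mu_i^2+\kappa^2+\mu_i).
\]
Since $\alpha(n-1)=(\alpha+\beta)\bar d$, we have $\nu_i\le(\alpha+\beta)(\bar d+d_i)$ and $\mu_i\le2(\bar d+d_i)$. Convexity gives $\sum_i(\bar d+d_i)^j\le2^j\sum_id_i^j$ for $j=1,2,3$. Also $d_i^2\le d_i^3$, and $\kappa^2\sum_id_i\le\sum_id_i^3$ by the Cauchy--Schwarz inequality. Thus $m^2\Lambda=\mathcal O((\alpha+\beta)\sum_id_i^3)$. With $K=2$, the last term of \eqref{eq:var} is $\mathcal O(\beta/m)$. As $2m=\sum_id_i\le\sum_id_i^3$, we obtain \eqref{eq:third}.\qed

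\subsection{Proof of Corollary \ref{co3} and Remark \ref{rem:hom}}

Here $\alpha+\beta=\mathcal O(\beta)$, so it suffices to bound $J=\sum_id_i^3/(\sum_id_i)^2$. For Poisson degrees, $J=\Theta(\bar d/n)$. For any graph, $d_i\le n$ gives $J\le\kappa/\bar d$, and the comparison with the bias follows from Corollary \ref{co2}. For Pareto degrees, $J=\Theta\big((n/\bar d)\,I_3/(R^2I_1)\big)$. The four rates follow from \eqref{eq:I} and $R=\Omega(n/\bar d)$.

In the setting of Remark \ref{rem:hom}, $\alpha=\Theta(\bar d/n)$, so the bias has this order by \eqref{eq:hombias}. For large $n$, every $v_e$ is at least $\alpha(1-\alpha)$. The average of $\tau_e-r+1$ over all pairs is $2(n-2)m/N-r+1=\{1+o(1)\}\bar d$. By \eqref{eq:Lambda} and Jensen's inequality,
\[
\Lambda\ge\{1-o(1)\}\,\alpha N\bar d^{\,2}/m^2=\{2-o(1)\}\,\alpha.
\]
Together with \eqref{eq:var} and the upper bound just proved, this gives $\Var[\tk]=\Theta(\bar d/n)$.\qed

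\section{Proof for the method-of-moments estimator}\label{appC}

We prove Theorem \ref{th4} in three steps. Put $L=|E|$, and note that $L\ge\kappa\to\infty$.

\subsection{Closed form of the estimator}

Define
\[
\hat y=\Big(\frac{\hat u_1}\delta,\ \frac{\hat u_1-\hat u_2}\delta,\ \frac{\hat u_1-2\hat u_2+\hat u_3}\delta,\ \frac W{L\kappa}\Big),\qquad y=\E\hat y.
\]
Equations \eqref{eq:mom} are equivalent to
\begin{equation}\label{eq:power}
\delta\hat y_j=(1-\hat\delta)\hat\alpha^j+\hat\delta(1-\hat\beta)^j,\qquad j=1,2,3.
\end{equation}
Let $x^2-\hat sx+\delta\hat q$ be the polynomial with roots $\hat\alpha<1-\hat\beta$. Then \eqref{eq:power} forces the recurrences $\hat y_2=\hat s\hat y_1-\hat q$ and $\hat y_3=\hat s\hat y_2-\delta\hat q\hat y_1$. If $\hat y_2>\delta\hat y_1^2$, they give
\begin{equation}\label{eq:solve}
\hat s=\frac{\hat y_3-\delta\hat y_1\hat y_2}{\hat y_2-\delta\hat y_1^2},\qquad
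\hat q=\hat s\hat y_1-\hat y_2,\qquad
\hat k=\sqrt{\hat s^2-4\delta\hat q},\qquad
\hat a:=\frac{\hat\alpha}\delta=\frac{2\hat q}{\hat s+\hat k}.
\end{equation}
Conversely, with these $\hat s$ and $\hat q$ the polynomial is negative at $\delta\hat y_1$, so it has two distinct real roots. The first equation of \eqref{eq:power} then determines $\hat\delta$, and the recurrences give the other two. So the solution exists and is unique whenever $\hat y_2>\delta\hat y_1^2$.

Each pair is adjacent to $2(n-2)$ others, so the numerator in \eqref{eq:est} is $W-(n-2)N\hat\alpha(2\hat u_1-\hat\alpha)$. With $\lambda=(n-2)\delta/\kappa\in[0,1]$, we get
\[
\frac{\hat\kappa-1}\kappa=F(\hat y):=\frac{\hat y_4-\lambda\hat a(2\hat y_1-\hat a)}{\hat k(\hat y_1-\hat a)},
\]
where $\hat a$ and $\hat k$ are the functions of $\hat y$ in \eqref{eq:solve}. At $\hat y=y$ they equal $a=\alpha/\delta$ and $k$. Since $p_e-\alpha=k\mathbf 1\{e\in E\}$, the same expansion gives $F(y)=W(G)/(L\kappa)=(\kappa-1)/\kappa$.

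Because $\alpha=\mathcal O(\delta)$, the quantities $a,y_1,y_2,y_3$ are bounded, and the formula for $F(y)$ shows that $y_4$ is bounded too. At $y$, the denominators $y_2-\delta y_1^2=(1-\delta)k^2$, $\hat s+\hat k=2(1-\beta)$ and $k(y_1-a)=k^2$ are bounded away from zero, as is the radicand $k^2$. Hence $F$ is defined on a ball of fixed radius about $y$, where its first two derivatives are bounded uniformly in $n$. Write $F_j$ for its partial derivatives at $y$.

\subsection{Linearization}

For $j\le3$ we have $\hat y_j=L^{-1}\sum_eh_j(\tilde A_e,\tilde A'_e,\tilde A''_e)$, where
\[
h_1=x,\qquad h_2=x-\tfrac12|x-x'|,\qquad h_3=x-|x-x'|+\tfrac13\mathbf 1\{x+x'+x''=1\}.
\]
These functions vanish at the origin, and $m=Ly_1=\mathcal O(L)$. Thus $\Var\hat y_j=\mathcal O(m/L^2)=\mathcal O(1/L)$.

By \eqref{eq:hoeff}, $\hat y_4-y_4=T+Q$, where $T=(L\kappa)^{-1}\sum_e\tau_e\varepsilon_e$ and $Q$ is the quadratic part. As $\E W=\mathcal O(L\kappa)$, we have $\E Q^2\le\E W/(L\kappa)^2=o(1/L)$. Moreover,
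\begin{equation}\label{eq:tau}
\max_e\tau_e\le2\max_i\mu_i\le2(\E X)^{1/2}=\mathcal O((L\kappa)^{1/2}).
\end{equation}
Since $\sum_ep_e\tau_e=2\,\E W$, it follows that $\E T^2=\mathcal O((L\kappa)^{-1/2})$. So $b=(1/L+\E T^2)^{1/2}$ tends to zero and $\hat y-y=\mathcal O_p(b)$. In particular $\hat\kappa$ is well defined with probability tending to one, and Taylor's theorem gives
\begin{equation}\label{eq:lin}
\frac{\hat\kappa-\kappa}\kappa=S+o_p(b),\qquad S=\sum_{j\le3}F_j(\hat y_j-y_j)+F_4T=\sum_eS_e.
\end{equation}
Here $S_e$ is the centered value of $L^{-1}\{(F_1+F_4\tau_e/\kappa)h_1+F_2h_2+F_3h_3\}$ at the pair $e$. The $S_e$ are independent and, by \eqref{eq:tau}, uniformly $o(L^{-1/2})$.

\subsection{Nondegeneracy and conclusion}

Let $y(z)$ have fourth coordinate $y_4$, and first three coordinates given by \eqref{eq:power} with $\hat\alpha=\alpha$, $1-\hat\beta=\alpha+kz$ and $\hat\delta=\delta/z$. Along this curve $y_1(z)$ and $\hat a$ are constant and $\hat k=kz$, so $F(y(z))=F(y)/z$. Differentiating at $z=1$ gives
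\[
k^2\{F_2+(3\alpha+2k)F_3\}=-F(y)\to-1.
\]
Hence $F_2^2+F_3^2$ is bounded away from zero.

On $\{0,1\}^3$, the function $h_j$ is a multilinear polynomial of degree exactly $j$, so $1,h_1,h_2,h_3$ are linearly independent. If $p_e\in[c_0/2,1-c_0/2]$, each of the eight outcomes at $e$ has probability at least $(c_0/2)^3$. The covariance matrix of $(h_1,h_2,h_3)$ then has eigenvalues bounded away from zero, and so $\Var S_e=\Omega(L^{-2})$. This applies to all $L$ true edges if $\beta\ge c_0/2$. Otherwise $\alpha\ge c_0/2$, and it applies to all $(1-\delta)N\ge c_0L$ non-edges. In either case $\Var S=\Omega(1/L)$.

The summands $S_e$ are therefore uniformly $o((\Var S)^{1/2})$, and Lindeberg's theorem shows that $S/(\Var S)^{1/2}$ is asymptotically standard normal. Finally, $F_4=k^{-2}\ge1$ gives $\E T^2\le2\Var S+\mathcal O(1/L)$, whence $b^2=\Theta(\Var S)$. The remainder in \eqref{eq:lin} is thus negligible, and Theorem \ref{th4} holds with $\sigma_n=\kappa(\Var S)^{1/2}=o(\kappa)$.\qed

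\medskip
It remains to check the degenerate case of Remark \ref{rem:clt}, in which $\delta(1-\delta)$ is bounded away from zero and $\alpha+\beta\to0$. Expansion \eqref{eq:lin} still holds, since it did not use the lower bound on $\alpha+\beta$. Now $\kappa$ and $L^{1/2}$ have order $n$, and $\tau_e\le2n$, so $b=\mathcal O(1/n)$. Each $S_e$ is $\mathcal O(1/L)$ and is constant outside an event of probability at most $3(\alpha+\beta)$. Hence $\Var S=o(n^{-2})$, and $\hat\kappa-\kappa\to0$ in probability.

\begin{thebibliography}{99}

\bibitem[Balachandran et~al.(2017)]{balachandran}
Balachandran, P., Kolaczyk, E. D. and Viles, W. D. (2017) On the propagation of low-rate measurement error to subgraph counts in large networks. \emph{Journal of Machine Learning Research}, \textbf{18}, 2025--2057.

\bibitem[Blischke(1962)]{blischke}
Blischke, W. R. (1962) Moment estimators for the parameters of a mixture of two binomial distributions. \emph{Annals of Mathematical Statistics}, \textbf{33}, 444--454.

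\bibitem[Chang et~al.(2022)]{chang}
Chang, J., Kolaczyk, E. D. and Yao, Q. (2022) Estimation of subgraph densities in noisy networks. \emph{Journal of the American Statistical Association}, \textbf{117}, 361--374. arXiv:1803.02488.

\bibitem[Draief and Ganesh(2008)]{draief}
Draief, M. and Ganesh, A. (2008) A model for infection on graphs. arXiv:0810.3128.

\bibitem[Hartley and Ross(1954)]{hartley}
Hartley, H. O. and Ross, A. (1954) Unbiased ratio estimators. \emph{Nature}, \textbf{174}, 270--271.

\bibitem[Hoeffding(1948)]{hoeffding}
Hoeffding, W. (1948) A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, \textbf{19}, 293--325.

\bibitem[Li, Sussman and Kolaczyk(2020)]{lsk}
Li, W., Sussman, D. L. and Kolaczyk, E. D. (2020) Estimation of the epidemic branching factor in noisy contact networks. arXiv:2002.05763, with supplementary material.

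\bibitem[MacDonald and Kolaczyk(2026)]{macdonald}
MacDonald, P. W. and Kolaczyk, E. D. (2026) Inference for subgraph densities in noisy dynamic networks. arXiv:2608.05407.

\bibitem[Ouadah et~al.(2015)]{ouadah}
Ouadah, S., Robin, S. and Latouche, P. (2015) Degree-based goodness-of-fit tests for heterogeneous random graph models: independent and exchangeable cases. arXiv:1507.08140.

\bibitem[Pastor-Satorras et~al.(2015)]{pastor}
Pastor-Satorras, R., Castellano, C., Van Mieghem, P. and Vespignani, A. (2015) Epidemic processes in complex networks. \emph{Reviews of Modern Physics}, \textbf{87}, 925--979.

\bibitem[Russo(1981)]{russo}
Russo, L. (1981) On the critical percolation probabilities. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, \textbf{56}, 229--237.

\bibitem[Trapman et~al.(2016)]{trapman}
Trapman, P., Ball, F., Dhersin, J.-S., Tran, V. C., Wallinga, J. and Britton, T. (2016) Inferring $R_0$ in emerging epidemics: the effect of common population structure is small. \emph{Journal of the Royal Society Interface}, \textbf{13}, 20160288.

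\end{thebibliography}

\end{document}
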